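\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}

\title{Tight Bounds on the Nielsen Graph Diameter of\\ Quadratic Word Equations with a Linear Side}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quadratic word equation, in which no variable occurs more than twice, is
satisfiable exactly when its Nielsen graph contains the empty equation. For
quadratic equations of size $N$ with a linear side, that is, a side without
repeated variables, Yonemoto bounded the diameter of this graph by
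$O(N^{12})$. This extended the same bound of Day and Manea for regular
equations, whose two sides are both linear. We prove that the worst-case
diameter for both classes is $\Theta(N^2)$. More precisely, if such an
equation has $m\ge1$ variables, then all finite distances in its graph are
$O(mN)$. For every even $N\ge8m$, some satisfiable regular equation needs
$\Omega(mN)$ steps to reach the empty equation. Our construction also shows
that a satisfiable quadratic equation with a linear side has a solution of
length $2^{O(m)}N$. For an arbitrary quadratic equation, we shorten any path
with $r$ prefix operations between variables repeated on opposite sides to
length $O((r+1)mN)$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A word equation $U=V$ consists of two words over constants and variables. A
solution substitutes words of constants for the variables and turns $U$ and
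$V$ into the same word. Makanin proved that the existence of a solution is
decidable~\cite{makanin}, and Plandowski placed the problem in
PSPACE~\cite{plandowski}.

A much simpler procedure is available for \emph{quadratic} equations, in
which no variable occurs more than twice. Nielsen transformations rewrite the
front of such an equation without increasing its size, so they generate a
finite directed graph. The equation is satisfiable exactly when some path in
this \emph{Nielsen graph} is \emph{accepting}, meaning that it ends at the
empty equation~\cite{lin_majumdar}. Distances in the graph therefore bound
both the size of certificates and the length of shortest solutions.

\paragraph{Known bounds under occurrence restrictions.}
A side of an equation is \emph{linear} if it repeats no variable, and an
equation with two linear sides is \emph{regular}. For regular equations of
size $N$, Day and Manea bounded the diameter of the Nielsen graph by
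$O(N^{12})$, using a bound of $O(N^{11})$ for its strongly connected
components (SCCs)~\cite{day_manea}. Yonemoto extended both bounds to
quadratic equations with one linear side, and concluded that satisfiability
is NP-complete for that class~\cite{yonemoto}. We determine the true order of
growth in all these cases. Table~\ref{tab:bounds} compares the results.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\textwidth}{@{}Xll@{}}
\toprule
Setting & Previous bound & This work\\
\midrule
Regular, within one SCC & $O(N^{11})$ \cite{day_manea} & $\Theta(N^2)$\\
Regular & $O(N^{12})$ \cite{day_manea} & $\Theta(N^2)$\\
\textbf{Quadratic with a linear side} & $O(N^{12})$ \cite{yonemoto} & $\boldsymbol{\Theta(N^2)}$\\
Aligned-block and cyclic-bridge & $O(N^{14})$ \cite{yonemoto} & $O(N^3)$\\
Quadratic, given a path with $r$ $R$-operations & $O((r+N)N^{11})$ \cite{yonemoto} & $O((r+1)N^2)$\\
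\bottomrule
\end{tabularx}
\caption{Worst-case distances in Nielsen graphs of equations of size at most
$N$. The last two rows are treated in Section~\ref{sec:extensions}.}
\label{tab:bounds}
\end{table}

\paragraph{Quadratic diameter and short solutions.}
Let $d(E,F)$ be the least number of elementary transformations leading from
$E$ to $F$. The rules and the way of counting steps are exactly those
of~\cite{yonemoto}.

\begin{theorem}\label{thm:main}
Let $E$ be a quadratic word equation with a linear side, of size $N$ and with
$m\ge1$ variables. Then $d(E,F)=O(mN)$, and in particular $d(E,F)=O(N^2)$,
for all $F$ reachable from $E$.
\end{theorem}

All implied constants in this paper are absolute. Each equation reachable
from $E$ lies in the same class and has no more symbols or variables than
$E$. Hence the whole graph has diameter $O(mN)$, where only reachable pairs
are counted. The bound is optimal already for regular equations, even if one
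asks only for accepting paths or only for paths inside an SCC.

\begin{theorem}\label{thm:lower}
Let $m\ge1$ and let $N$ be even.
\begin{enumerate}
\item[(1)] If $N\ge8m$, some satisfiable regular equation of size $N$ with
$m$ variables has no accepting path shorter than $mN/4$.
\item[(2)] If $m\ge2$ and $N\ge2m$, some regular equation of size $N$ with
$m$ variables lies in an SCC of diameter at least $(m-1)(N-4)/4$. For $N=2m$
this equation has no constants.
\end{enumerate}
\end{theorem}

A path of length $O(N^{12})$ gives a solution of length $2^{O(N^{12})}$. The
paths that we construct give a bound that is linear in $N$ for fixed $m$.

\begin{corollary}\label{cor:solutions}
A satisfiable quadratic word equation with a linear side, of size $N$ and
with $m\ge1$ variables, has a solution $h$ with
$\sum_x|h(x)|\le2^{O(m)}N$.
\end{corollary}

\paragraph{Why the costs of the components do not add up.}
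The proofs in~\cite{day_manea,yonemoto} shorten the part of a path inside
each SCC and keep its two endpoints. They then multiply the diameter of an
SCC by the number of SCCs crossed, which can be linear. By
Theorem~\ref{thm:lower}(2), that estimate cannot give less than a cubic
bound. We instead change the points where the path enters and leaves the
components. A step between components depends on very little information
about the order of the variables. We rebuild the path from its end,
preserving only that information. A potential shows that restoring it takes
an amortized constant number of rotations per component, each of at most $N$
steps. An exact order has to be restored only when a group of variables is
used for the first time, and these groups are disjoint.

\paragraph{Structure of a component.}
To restore an exact order, we prove that any two mutually reachable orders of
$n$ variables are $O(n)$ rotations apart (Lemma~\ref{lem:class}). The proof
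covers each component by a constant number of balls of linear radius. It does
not need a classification of the components.

\paragraph{Arbitrary quadratic equations.}
Following~\cite{yonemoto}, an \emph{$R$-operation} is a prefix operation
between two variables repeated on opposite sides. The linear side is used
only to exclude these operations. For any quadratic equation, we can
therefore shorten a path with $r$ $R$-operations to length $O((r+1)mN)$
(Theorem~\ref{thm:R}).

\paragraph{Related work.}
We take from Yonemoto~\cite{yonemoto} the division into shared extensions and
exceptional operations, and the idea of treating repeated variables as
constants between exceptional operations.

On a regular equation without constants in which every variable occurs twice,
prefix operations are the moves of Rauzy induction~\cite{rauzy}, read from
the left. The resulting classes were classified by Kontsevich and
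Zorich~\cite{kz} and by Boissy, who also treated labeled
classes~\cite{boissy}. The result closest to Lemma~\ref{lem:class} is due to
De Mourgues~\cite{demourgues}. He proved a linear diameter bound for classes
of unlabeled permutations, counting a whole rotation as one move. We need
labeled classes, since variables have names and are followed by different
constants, and we give a separate proof. It uses Rauzy's standard
permutations, a form of Veech's cycle invariant~\cite{veech}, and
Fickenscher's switch moves~\cite{fickenscher}. The device of carrying
inactive letters along with active ones appears in various forms
in~\cite{day_manea,demourgues_sportiello,fickenscher_labeled}.

\paragraph{Organization.}
Section~\ref{sec:preliminaries} contains the definitions.
Section~\ref{sec:bound} derives Theorem~\ref{thm:main} and
Corollary~\ref{cor:solutions} from five lemmas and proves four of them. The
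fifth concerns a single component and is proved in
Section~\ref{sec:structure}. Section~\ref{sec:lower} gives the lower bounds,
Section~\ref{sec:extensions} treats arbitrary quadratic equations, and
Section~\ref{sec:conclusion} lists remaining questions.

\section{Preliminaries}\label{sec:preliminaries}

\subsection{Words and word equations}
We write $|w|$ for the length of a word $w$ and $\eps$ for the empty word.
The first symbol of a nonempty word is its \emph{head}. Fix disjoint sets
$\Sigma$ of constants and $X$ of variables. An \emph{equation} is a pair
$E=(U,V)$ of words over $\Sigma\cup X$, and its \emph{size} is
$|E|=|U|+|V|$. A \emph{solution} is a morphism
$h:(\Sigma\cup X)^*\to\Sigma^*$ that fixes the constants and satisfies
$h(U)=h(V)$. Empty images are allowed.

A variable of a quadratic equation is \emph{shared} if it occurs on both
sides, \emph{repeated} if it occurs twice on one side, and \emph{single} if
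it occurs only once.

\subsection{Nielsen transformations}
We write $E\to F$ if $F$ results from $E$ by one of three operations.
\begin{enumerate}
\item \textbf{Erasure.} Delete all occurrences of a variable that is the head
of a side.
\item \textbf{Cancellation.} If the two heads are equal, remove them.
\item \textbf{Prefix extension.} If one head is a variable $x$ and the other
is a symbol $y\ne x$, substitute $yx$ for $x$ everywhere and remove the
leading $y$ from both sides. We say that $x$ is \emph{extended by} the
\emph{prefix symbol} $y$.
\end{enumerate}
In a quadratic equation, an extension removes $y$ from the front of its side
and reinserts it just before the other occurrence of $x$, if there is one.
Thus no operation increases the total number of occurrences of any symbol,
and erasures and cancellations decrease the size.

An extension of a shared variable is a \emph{shared extension}. It preserves
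the number of occurrences of every symbol on each side. All other operations
are \emph{exceptional}. An \emph{$R$-operation} is an extension of a repeated
variable by a repeated variable.

\subsection{Paths and sweeps}
The \emph{Nielsen graph} of $E$ consists of the equations reachable from $E$,
with one edge per operation. Equations are not identified under renaming or
exchange of sides. A path is \emph{accepting} if it ends at $(\eps,\eps)$,
and \emph{$R$-free} if it has no $R$-operation. A \emph{shared segment} of a
path is a maximal nonempty sequence of consecutive shared extensions.

\begin{lemma}[\cite{lin_majumdar}]\label{lem:acceptance}
A quadratic equation has a solution exactly when an accepting path starts
from it.
\end{lemma}

\begin{lemma}[\cite{yonemoto}]\label{lem:linear}
A linear side of a quadratic equation stays linear under all operations.
Hence every path from a quadratic equation with a linear side is $R$-free.
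\end{lemma}
Indeed, the substitution $x\mapsto yx$ adds at most one $y$ to a linear side,
and one $y$ is then removed from it.

Let a variable $x$ be the head of one side of $H$. A \emph{sweep} from $H$ is
a sequence of extensions of $x$ whose prefix symbols spell a prefix $W$ of
the other side of $H$. It has at most $|H|$ steps. If $x$ is shared, then up
to symmetry the sweep is a rotation
\[
 (xL,\;WW'xR)\ \to^*\ (xL,\;W'WxR),
\]
and a second sweep undoes it.

\subsection{Arrangements}
An \emph{arrangement} is a pair $\pi=(T,B)$ of words, its \emph{top} and
\emph{bottom rows}, that list the same set of letters without repetition. Let
$n(\pi)$ be the number of letters, and let $\pi|_S$ be the result of deleting
all letters outside a set $S$. A nonempty arrangement is \emph{irreducible}
if no nonempty proper prefixes of $T$ and $B$ have the same letters. Under
row-wise concatenation, every arrangement factors uniquely into irreducible
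ones, called its \emph{blocks}. We also use this word for their letter sets.

A \emph{round} is a sweep of the equation $T=B$. Thus it replaces
$(xT',B_1B_2xB_3)$ by $(xT',B_2B_1xB_3)$, or does the same with the rows
exchanged. A round changes only the first block. It preserves the letter set
and the irreducibility of that block, and the last letter of each of its
rows. We write $\pi\sim\sigma$ if a sequence of rounds leads from $\pi$ to
$\sigma$. This is an equivalence relation.

We often use the following \emph{lifting principle}. Suppose that after each
letter of each row we insert a fixed word of new symbols. Then each round
becomes a single sweep of the enlarged pair, in which every inserted word
travels with the letter before it. If the enlarged pair is an arrangement,
this sweep is a round.

An irreducible arrangement $(T,B)$ with at least two letters has distinct
heads, say $x$ on top and $y$ on the bottom. Its \emph{anchor} is the pair
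$(u,v)$ of letters such that $uy$ is a factor of $T$ and $vx$ is a factor of
$B$. The arrangement is \emph{standard} if it has the form $(bAa,\,aA'b)$ for
letters $a,b$.

\begin{definition}[Similarity]
We write $\pi\approx\pi'$ if the block factorizations
$\pi=\rho_1\cdots\rho_k$ and $\pi'=\rho'_1\cdots\rho'_k$ have the same
length, $\rho_i\sim\rho'_i$ for all $i$, and $\rho_i,\rho'_i$ have the same
anchor whenever they have at least two letters.
\end{definition}

\begin{definition}[Potential]
A \emph{backbone} of an irreducible arrangement $\rho$ is a set $K$ of its
letters that contains the first and last letters of both rows and for which
$\rho|_K$ is irreducible. The \emph{potential} $\Phi(\pi)$ is the sum, over
the blocks of $\pi$, of the least size of a backbone.
\end{definition}
The set of all letters of a block is a backbone, so
$0\le\Phi(\pi)\le n(\pi)$.

\subsection{Skeletons and decorations}
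The \emph{skeleton} of a quadratic equation is the arrangement obtained by
keeping only the shared variables, with the left side as the top row. The
\emph{lead} of a side is its longest prefix without shared variables. The
\emph{tail} of an occurrence of a shared variable is the longest word without
shared variables that follows it. The \emph{decoration} $D$ records the two
leads and the top and bottom tails of each shared variable.

We write $D[\pi]$ for the equation with decoration $D$ and skeleton $\pi$. If
$\pi'$ is another arrangement of the same letters, then $D[\pi']$ is defined
as well, and each symbol occurs on each of its sides as often as in $D[\pi]$.

\section{Proof of the main theorem}\label{sec:bound}

\subsection{Proof outline}
We prove a stronger statement, which counts sweeps.

\begin{theorem}\label{thm:sweeps}
Let $E$ be a quadratic equation of size $N$ with $m\ge1$ variables. If an
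$R$-free path leads from $E$ to $F$, then so does a path made of $O(m)$
sweeps and at most $N$ erasures and cancellations.
\end{theorem}

The first two lemmas allow each piece of a path to be replayed on similar
skeletons. They are proved in Subsections~\ref{sec:exceptional}
and~\ref{sec:shared}.

\begin{lemma}\label{lem:exceptional}
Let $D[\pi]\to D'[\sigma]$ be an exceptional operation that is not an
$R$-operation. Then $\sigma$ is $\pi$ with at most one letter deleted. For
every $\sigma'\approx\sigma$ there is $\pi'\approx\pi$ such that:
\begin{enumerate}
\item[(1)] the same operation transforms $D[\pi']$ into $D'[\sigma']$;
\item[(2)] $\Phi(\pi')\le\Phi(\sigma')+n(\pi)-n(\sigma)$;
\item[(3)] if $S$ is a union of blocks of $\pi$ and $\sigma'|_S=\sigma|_S$,
then $\pi'|_S=\pi|_S$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:shared}
If a shared segment leads from $D[\pi]$ to $D'[\sigma]$, then
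$\pi\sim\sigma$. If moreover $\pi'\approx\pi$ and $\sigma'\approx\sigma$ are
joined by $k$ rounds, then at most $k+2$ sweeps lead from $D[\pi']$ to
$D'[\sigma']$.
\end{lemma}

The next two lemmas bound the number of rounds. Reaching a prescribed anchor
has constant amortized cost, as we show in Subsection~\ref{sec:anchor}.
Reaching a prescribed block has linear cost, as we show in
Section~\ref{sec:structure}.

\begin{lemma}\label{lem:anchor}
If $\pi\sim\sigma$ and $\sigma'\approx\sigma$, then some $\pi'\approx\pi$ is
joined to $\sigma'$ by at most $\Phi(\sigma')-\Phi(\pi')+3$ rounds.
\end{lemma}

\begin{lemma}\label{lem:class}
There is a constant $C_0$ such that any two irreducible arrangements
$\rho\sim\rho'$ of $n$ letters are joined by at most $C_0n$ rounds.
\end{lemma}

The last lemma counts the pieces and is proved in
Subsection~\ref{sec:count}. A \emph{run} is a maximal nonempty sequence of
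consecutive extensions of one nonshared variable. A run takes symbols from
the opposite side and never puts any back there, so it is a sweep.

\begin{lemma}\label{lem:count}
An $R$-free path from a quadratic equation with $m$ variables has at most
$2m+1$ shared segments and at most $8m+4$ runs.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sweeps}]
Cut the path into \emph{pieces}, each a shared segment or one exceptional
operation. For $1\le i\le q$, let piece $i$ lead from $D_{i-1}[\pi_{i-1}]$ to
$D_i[\pi_i]$. Say that a shared segment \emph{touches} the letters of the
first block of its initial skeleton. Let $S_i$ be the set of letters of
$\pi_i$ touched by none of the first $i$ pieces. By
Lemmas~\ref{lem:exceptional} and~\ref{lem:shared}, each block of $\pi_i$ is
contained in a block of $\pi_{i-1}$. By induction, $S_i$ is therefore a union
of blocks of $\pi_i$.

For $i=q,q-1,\dots,0$ we choose $\pi'_i$ with
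\begin{equation}\label{eq:invariant}
 \pi'_i\approx\pi_i\qquad\text{and}\qquad \pi'_i|_{S_i}=\pi_i|_{S_i}.
\end{equation}
Start with $\pi'_q=\pi_q$. Given $\pi'_i$, we choose $\pi'_{i-1}$, a number
$k_i$ of rounds, and a charge $c_i$ such that
\begin{equation}\label{eq:amortized}
 k_i\le\Phi(\pi'_i)-\Phi(\pi'_{i-1})+c_i .
\end{equation}

\noindent(i) Piece $i$ is exceptional. Take $\pi'_{i-1}$ from
Lemma~\ref{lem:exceptional}, and put $k_i=0$ and
$c_i=n(\pi_{i-1})-n(\pi_i)$. Part~(2) of that lemma gives
\eqref{eq:amortized}, and part~(3) with $S=S_{i-1}$ gives
\eqref{eq:invariant}.

\noindent(ii) Piece $i$ is a shared segment whose first block was touched
earlier. Take $\pi'_{i-1}$ and $k_i$ from Lemma~\ref{lem:anchor}, and put
$c_i=3$. Only the first block changes, and it is disjoint from $S_{i-1}=S_i$.
So \eqref{eq:invariant} is preserved.

\noindent(iii) Piece $i$ is a shared segment whose first block, with $n_i$
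letters, lies in $S_{i-1}$. Let $\pi'_{i-1}$ be $\pi'_i$ with its first block
replaced by the first block of $\pi_{i-1}$. Then \eqref{eq:invariant} is
preserved, since $\pi_{i-1}$ and $\pi_i$ have the same later blocks. The
first blocks of $\pi_{i-1}$, $\pi_i$ and $\pi'_i$ are equivalent under
$\sim$. Hence Lemma~\ref{lem:class} joins $\pi'_{i-1}$ to $\pi'_i$ by
$k_i\le C_0n_i$ rounds. The two potentials differ by at most $n_i$, so
\eqref{eq:amortized} holds with $c_i=(C_0+1)n_i$.

The charges in (i) sum to at most $m$. Case (ii) occurs at most $2m+1$ times
by Lemma~\ref{lem:count}. The blocks in (iii) are pairwise disjoint, so their
sizes sum to at most $m$. Summing \eqref{eq:amortized} gives
\[
 \sum_i k_i\le\Phi(\pi_q)+m+3(2m+1)+(C_0+1)m=O(m).
\]
Since $S_0$ contains every letter, $\pi'_0=\pi_0$. Thus the equations
$D_i[\pi'_i]$ begin with $E$ and end with $F$. Consecutive ones are joined by
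the original operation in case (i), and by at most $k_i+2$ sweeps otherwise,
by Lemma~\ref{lem:shared}. The shared segments have now been replaced by
$O(m)$ sweeps in total. The exceptional extensions still form at most $8m+4$
sweeps. All other steps are erasures or cancellations, and there are at most
$N$ of them because each decreases the size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:linear}, Theorem~\ref{thm:sweeps} applies to any path from
$E$ to $F$. Each sweep has at most $N$ steps.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:solutions}]
By Lemmas~\ref{lem:acceptance} and~\ref{lem:linear} and
Theorem~\ref{thm:sweeps}, there is an accepting path made of $s=O(m)$ sweeps
together with erasures and cancellations. Follow it backward, maintaining a
solution $h$ of the current equation. Initially all images are empty.
Cancellations require no change, and for an erasure of $x$ we set
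$h(x)=\eps$. For a sweep of $x$ over a prefix $W$, we replace $h(x)$ by
$h(Wx)$. The word $W$ has at most $N$ constants and contains each variable at
most twice. Hence $\mu=\sum_x|h(x)|$ grows to at most $3\mu+N$. At the end,
$\mu\le3^sN$.
\end{proof}

\subsection{Replaying an exceptional operation}\label{sec:exceptional}
The main point is that reinserting a deleted head preserves similarity, even
when it merges several blocks.

\begin{proof}[Proof of Lemma~\ref{lem:exceptional}]
The operation \emph{involves} the erased variable, or the cancelled symbol,
or the extended variable and its prefix symbol.

Suppose first that it involves no shared variable. Only a prefix symbol can
move to the other side. It becomes shared only if both it and the extended
variable are repeated, which is excluded. So $\sigma=\pi$. The operation
reads only the heads of leads, and it edits leads and tails in a way that
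does not depend on the skeleton. Hence $\pi'=\sigma'$ works.

Otherwise a shared variable $y$ is erased, cancelled, or used as the prefix
symbol of a nonshared variable. By symmetry, let $y$ be the head of the right
side. Afterwards $y$ is no longer shared, and no other variable changes its
type. So $\sigma$ is $\pi$ without $y$. Let $u$ be the letter before $y$ in
the top row of $\pi$, if there is one. Define $\pi'$ from $\sigma'$ by
inserting $y$ at the front of the bottom row and directly after $u$ in the
top row, or at the front of the top row if there is no $u$.

The decoration $D'$ arises from $D$ as follows. The bottom tail of $y$
becomes the right lead. The top occurrence of $y$, if it survives, and its
tail are appended to the top tail of $u$, or to the left lead if there is no
$u$. If a repeated variable is extended, a copy of $y$ is put before its
second occurrence. Both this description and the applicability of the
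operation depend only on $D$, $y$ and $u$. This proves (1). The letters $u$
and $y$ lie in the same block of $\pi$, so restriction to $S$ either deletes
$y$ or commutes with its insertion. This proves (3).

It remains to prove (2) and $\pi'\approx\pi$. If there is no $u$, then $y$
forms a new block by itself, and both claims are clear. Otherwise let
$\rho_1,\rho_2,\dots$ and $\rho'_1,\rho'_2,\dots$ be the blocks of $\sigma$
and $\sigma'$, and let $u$ lie in the $k$th block.

\emph{Blocks and potential.} Let $K_i$ be any backbone of $\rho'_i$, and put
$K=\{y\}\cup K_1\cup\dots\cup K_k$. Suppose that a nonempty set $J$ is the
letter set of a prefix of each row of $\pi'|_K$. The bottom row shows that
$y\in J$. The top row then shows that $J$ contains $K_1,\dots,K_{k-1}$ and
the top head of $\rho'_k$. Since $\rho'_k|_{K_k}$ is irreducible, $J$
contains $K_k$. Thus $\pi'|_K$ is irreducible.

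Taking all letters for each $K_i$ shows that the first block of $\pi'$
consists of $y$ and the letters of $\rho'_1,\dots,\rho'_k$. The later blocks
are unchanged. The same holds for $\pi$. For any choice of the $K_i$, the set
$K$ contains the first and last letters of both rows of this first block, so
it is a backbone. Taking smallest backbones proves (2).

\emph{Anchors.} The first block of $\pi$ has anchor $(u,v)$, where $v=y$ if
$\rho_1$ has one letter, and otherwise $v$ is the second entry of the anchor
of $\rho_1$. The same pair is obtained for $\pi'$.

\emph{Rounds.} We must show that $\pi\sim\pi'$. Changing one block at a time,
it is enough to do this for the first blocks when $\sigma$ and $\sigma'$
differ only in block $i\le k$; the blocks after the $k$th play no role and
may be dropped. Then $\rho_i$ has at least two letters. Let $v_i$ be the
second entry of its anchor, and write $\rho_1\cdots\rho_{i-1}=(T_0,B_0)$.
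Apply two rounds to $\pi$. The first, using the bottom head $y$, moves $T_0$
to the position just before $y$ in the top row. The top head is now the top
head $x$ of $\rho_i$. The second round, using $x$, moves $yB_0$ to the
position just before $x$ in the bottom row. The result is
\[
 \rho_i\cdots\rho_k,\quad\text{with $T_0y$ inserted after $u$ on top and
 $yB_0$ inserted after $v_i$ on the bottom.}
\]
Since $\rho'_i$ has the same anchor, two rounds bring $\pi'$ to the same form
with $\rho'_i$ in place of $\rho_i$. By the lifting principle, the rounds
from $\rho_i$ to $\rho'_i$ join these two results. So the first blocks of
$\pi$ and $\pi'$ are equivalent under $\sim$, and $\pi'\approx\pi$.
\end{proof}

\subsection{Replaying a shared segment}\label{sec:shared}
The anchor tells us which tail absorbs a nonempty lead.

\begin{proof}[Proof of Lemma~\ref{lem:shared}]
Every equation on the segment has a shared head, so at least one of its leads
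is empty. Suppose that the first block of $\pi$ has a single letter $x$. Then
the segment only rotates the nonempty lead in front of $x$. So $\pi=\sigma$,
and also $\pi'=\sigma'$ because all rounds are trivial. One sweep performs
the same rotation on $D[\pi']$.

Now let the first block have at least two letters and anchor $(u,v)$. Define
$\overline D$ by moving the left lead to the end of the top tail of $u$, and
the right lead to the end of the bottom tail of $v$. One sweep leads from
$D[\pi]$ to $\overline D[\pi]$, and one sweep leads back. The same holds with
any $\pi'\approx\pi$ in place of $\pi$, for the same $\overline D$.

We claim that a shared extension preserves $\overline D$ and changes the
skeleton by at most one round. By symmetry, let the bottom head $y$ be
extended. If the left lead is nonempty, its first symbol moves to the end of
the top tail of $u$. Neither the skeleton nor $\overline D$ changes. If the
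left lead is empty, the top head $x$ moves to the position just before $y$.
This is a round, after which $x$ is the first entry of the anchor. The old
top tail of $x$ has become the left lead, and its new top tail is empty. So
$\overline D$ is again unchanged.

Hence $\pi\sim\sigma$ and $\overline{D'}=\overline D$. Both leads of
$\overline D$ are empty, so the lifting principle turns the $k$ rounds into
$k$ sweeps from $\overline D[\pi']$ to $\overline D[\sigma']$. One more sweep
at each end completes the path.
\end{proof}

\subsection{Reaching a prescribed anchor}\label{sec:anchor}
We use two classical facts about Rauzy induction~\cite{rauzy,veech}, and
include their short proofs.

\begin{lemma}\label{lem:rauzy}
Let $\rho$ be an irreducible arrangement of $n\ge2$ letters.
\begin{enumerate}
\item[(1)] At most $n-1$ rounds lead from $\rho$ to a standard arrangement.
\item[(2)] If $\rho'\sim\rho$ and their anchors have the same first entry,
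then the anchors are equal.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:rauzy}]
(1) Let $x$ be the head of one row, and let $j\ge2$ be its position in the
other row. Among the $j-1$ letters before it there, let $y$ have the largest
position $j'$ in the row headed by $x$. One round makes $y$ a head. If $j=n$,
then $j'=n$ and the result is standard. If $j<n$, irreducibility gives
$j'>j$, and we continue with $y$ and $j'$. This takes at most $n-1$ rounds.

(2) For each letter that is not a head, form the pair of its top and bottom
predecessors. Let $\Gamma(\rho)$ consist of these pairs and the anchor. No
two members have the same first entry, so it suffices to show that rounds
preserve $\Gamma$. By symmetry, consider a round from $(xT',B_1B_2xB_3)$ to
$(xT',B_2B_1xB_3)$ with $B_1,B_2$ nonempty. Let $y_i$ and $e_i$ be the first
and last letters of $B_i$, and let $u_i$ be the top predecessor of $y_i$.
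Before the round, the anchor is $(u_1,e_2)$ and the pair of $y_2$ is
$(u_2,e_1)$. After it, the anchor is $(u_2,e_1)$ and the pair of $y_1$ is
$(u_1,e_2)$. No other pair changes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
Let $\rho$ be the first block of $\sigma'$. The later blocks of $\sigma'$ are
already similar to those of $\pi$. If $\rho$ has one letter, take
$\pi'=\sigma'$. Otherwise let $(u,v)$ be the anchor of the first block of
$\pi$, and let $a,b$ be the last letters of the top and bottom rows of
$\rho$. Rounds preserve last letters, so $u\ne a$.

Let $K$ be a smallest backbone of $\rho$. By Lemma~\ref{lem:rauzy}(1), at
most $|K|-1$ rounds make $\rho|_K$ standard, with heads $b$ and $a$. These
rounds lift to $\rho$, because $K$ contains both heads. They produce an
arrangement $(bAa,aA'b)$. One more round rotates $bA$ so that it ends with
$u$. By Lemma~\ref{lem:rauzy}(2), the resulting block $\rho'$ has anchor
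$(u,v)$. Replacing $\rho$ by $\rho'$ in $\sigma'$ therefore gives some
$\pi'\approx\pi$.

In $\rho'$ the letter $a$ is first on the bottom and last on top. Hence $a$,
$b$ and the top head form a backbone, and $\Phi(\rho')\le3$. The number of
rounds is at most $|K|=\Phi(\rho)\le\Phi(\sigma')-\Phi(\pi')+3$.
\end{proof}

\subsection{Counting segments and runs}\label{sec:count}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
At the end of a shared segment, one head is a shared variable $x$. The next
operation, if any, erases a variable, cancels $x$, or extends a nonshared
variable by $x$. So it erases a variable or makes $x$ nonshared. Each of
these events occurs at most $m$ times, since by Lemma~\ref{lem:exceptional}
no variable becomes shared. This gives at most $2m+1$ shared segments.

Call a run \emph{terminal} if it ends the path, or is followed by a shared
segment, or is followed by an operation that decreases the total number of
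variable occurrences. That number starts at no more than $2m$ and never
increases. So there are at most $1+(2m+1)+2m=4m+2$ terminal runs.

After a run of $x$, this variable is still a head. If the run is not
terminal, the next operation must extend a repeated variable by $x$. As the
path is $R$-free, $x$ is then single. Thus every run of a repeated variable
is terminal, and every nonterminal run is immediately followed by such a run.
The total is at most $8m+4$.
\end{proof}

\section{Structure of a component}\label{sec:structure}

This section proves Lemma~\ref{lem:class}. We encode standard arrangements as
pairs of cyclic orders. In that model, a constant number of moves suffices to
put one more letter in a prescribed place.

\subsection{Cyclic pairs and switches}
A \emph{cyclic pair} on a finite set $Z$ is a pair $(\alpha,\beta)$ of
permutations of $Z$, each consisting of a single cycle. We write them as
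cyclic words and compose permutations from right to left. The
\emph{invariant} of the pair is $\gamma=\beta^{-1}\alpha$. A letter is a
fixed point of $\gamma$ exactly when it has the same successor in both cyclic
words.

A triple $(x,y,z)$ of distinct letters is \emph{coherent} if they occur in
this cyclic order in both $\alpha$ and $\beta$. The \emph{switch} at such a
triple rewrites each of the two cyclic words by the rule
\[
 (xP\;yQ\;zR)\ \longmapsto\ (xP\;zR\;yQ).
\]
Equivalently, it replaces $(\alpha,\beta)$ by $(c\alpha,c\beta)$, where $c$
is the $3$-cycle $(x\,y\,z)$. It preserves $\gamma$ and is undone by the
switch at $(x,z,y)$. A pair with $\beta=\alpha^{-1}$ is \emph{rigid}. It has
no coherent triple.

Encode a standard arrangement $(bAa,aA'b)$ by the cyclic pair $((0A),(0A'))$,
where $0$ is a new letter. The letters $a,b$ are the same for all standard
arrangements in one class of $\sim$. After reversing the rows, the switches
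at triples containing $0$ are exactly Fickenscher's \emph{inner switches}. We
use the following theorem of his.

\begin{lemma}[{\cite{fickenscher}; restated in \cite[Proposition~2.11]{fickenscher_labeled}}]
\label{lem:fickenscher}
Two standard arrangements with the same last letters are equivalent under
$\sim$ if and only if their cyclic pairs are joined by switches at triples
containing $0$.
\end{lemma}

We will use switches at arbitrary triples, and these are also cheap.

\begin{lemma}\label{lem:eight}
If the cyclic pairs of two standard arrangements with the same last letters
differ by one switch, then the arrangements are joined by at most eight
rounds.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:eight}]
A switch at $(0,x,y)$ is obtained by lifting the four rounds
\[
 (bxya,axyb),\ (bxya,yaxb),\ (xbya,yaxb),\ (xbya,ayxb),\ (byxa,ayxb).
\]
Consider a coherent triple $(x,y,z)$ without $0$. In each cyclic word, $0$
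lies in one of the three arcs between these letters. After rotating the
triple, we may assume that it lies in the arc from $x$ to $y$ in neither
word. In each word the four letters then occur in the order $0xyz$ or $0zxy$.
The switch at $(0,x,y)$ changes these orders to $0yzx$ and $0zyx$. Now
$(0,z,x)$ is coherent, and $(0\,z\,x)(0\,x\,y)=(x\,y\,z)$. So two switches at
triples containing $0$ suffice.
\end{proof}

\subsection{Placing one letter}

\begin{lemma}\label{lem:place}
Let $(\alpha,\beta)$ be a nonrigid cyclic pair whose invariant $\gamma$ has
no fixed point. Let $u,v$ be letters with $v\notin\{u,\gamma(u)\}$. Then at
most four switches lead to a pair $(\alpha',\beta')$ with $\alpha'(u)=v$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:place}]
Let $w=\alpha(u)=\beta(\gamma(u))$, and assume $w\ne v$. Write
\[
 \alpha=(v\,P\,w\,A),\qquad \beta=(v\,Q\,w\,B).
\]
The words $P$ and $Q$ are nonempty, and they end with $u$ and $\gamma(u)$.
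There are three cases.

\noindent(i) \emph{$P$ and $Q$ have a common letter $t$.} The switch at
$(v,t,w)$ makes $v$ the successor of $u$ in the first word. One switch
suffices.

\noindent(ii) \emph{$P$ and $Q$ have no common letter, but $A$ and $B$ do.}
Let $M$ be the set of common letters of $wA$ and $wB$, so that $|M|\ge2$. The
other letters of $wA$ are those of $Q$, and the other letters of $wB$ are
those of $P$. For any $r\in M$, at most one switch, at $(v,w,r)$, rotates
both $wA$ and $wB$ so that they begin with $r$. It leaves $vP$ and $vQ$ in
place.

For a letter $q$ of $Q$, let $<_q$ be the order in which $M$ is met when the
cyclic word $(wA)$ is read from $q$. For a letter $p$ of $P$, define $<_p$ in
the same way from $(wB)$. Suppose that $<_p$ and $<_q$ agree for all $p$ and
$q$. Then all these orders coincide. Let $r_1,r_2$ be their first two
elements. The arc of $(wA)$ from $r_1$ to $r_2$ contains no letter $q$ of
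$Q$, since otherwise $r_2<_qr_1$. It contains no further letter of $M$
either. So $r_2$ directly follows $r_1$ in $(wA)$, and likewise in $(wB)$.
After the rotation that puts $r_1$ first, $r_1$ has the same successor in
both members of the pair. This contradicts the assumption on $\gamma$.

Hence there are $p,q$ and $r,s\in M$ with $r<_qs$ and $s<_pr$. After the
rotation that puts $r$ first, the pair has the form
\[
 (v\,P_1\,p\,P_2\;r\,A_1\,s\,A_2),\qquad (v\,Q\;r\,B_1\,p\,B_2\,s\,B_3),
\]
where $P=P_1pP_2$ and $q$ occurs in $A_2$. The switch at $(v,p,s)$ gives
\[
 (v\,P_1\,s\,A_2\,p\,P_2\;r\,A_1),\qquad (v\,Q\;r\,B_1\,s\,B_3\,p\,B_2).
\]
The successor of $u$ in the first word is $r$, and $q$ lies between $v$ and
$r$ in both words. So case (i) applies, and three switches suffice.

\noindent(iii) \emph{Neither $P,Q$ nor $A,B$ have a common letter.} Then $B$
is a reordering of $P$, and $A$ is a reordering of $Q$. As the pair is not
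rigid, these reorderings are not both reversals. Suppose that $t$ precedes
$t'$ in both $P$ and $B$, or in both $A$ and $Q$. The switch at $(v,t,t')$
keeps $w$ as the successor of $u$, and afterwards $t$ lies between $w$ and
$v$ in both words. So case (i) or (ii) applies, and four switches suffice.
\end{proof}

\subsection{Covering by few balls}
We now place letters one at a time, in an order that depends only on
$\gamma$. The order is chosen so that the cycle type of the invariant rules
out rigidity at every later stage.

\begin{lemma}\label{lem:cover}
Let $\gamma$ be a permutation of $Z$ without fixed points. There is a set of
at most $7!$ cyclic pairs such that every nonrigid pair with invariant
$\gamma$ is within $4|Z|$ switches of one of them.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We use induction on $|Z|$. If $|Z|\le8$, there are at most $7!$ pairs with
invariant $\gamma$, since $\alpha$ determines $\beta$. Let $|Z|\ge9$. If
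$\gamma$ has at least three cycles, choose $u$ and $v$ in two different
cycles that are as long as possible. Otherwise choose $u$ in a cycle of
length at least five, and put $v=\gamma^3(u)$. In both cases
$v\notin\{u,\gamma(u)\}$.

By Lemma~\ref{lem:place}, at most four switches bring any nonrigid pair with
invariant $\gamma$ to a pair with $\alpha(u)=v=\beta(\gamma(u))$. Delete $v$
from both cyclic words. The successor of $u$ in the first word becomes
$\alpha(v)=\beta(\gamma(v))$. The successor of $\gamma(u)$ in the second
becomes $\beta(v)=\alpha(\gamma^{-1}(v))$. Thus the invariant $\gamma'$ of
the smaller pair satisfies
\[
 \gamma'(u)=\gamma(v),\qquad \gamma'(\gamma^{-1}(v))=\gamma(u),
\]
and agrees with $\gamma$ elsewhere. In particular, it depends only on
$\gamma$, $u$ and $v$.

In the first case, two cycles of lengths $k,l\ge2$ merge into one of length
$k+l-1$. At least one other cycle remains, and it is strictly shorter. In the
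second case, a cycle of length $k\ge5$ splits into cycles of lengths $2$ and
$k-3$. So $\gamma'$ has no fixed point. The invariant $\alpha^2$ of a rigid
pair has either one cycle or two cycles of equal length. Since $|Z|-1\ge8$,
the permutation $\gamma'$ has neither form in either case. Hence the smaller
pair is not rigid.

Apply the induction hypothesis to $\gamma'$. In each of the at most $7!$
pairs obtained, reinsert $v$ after $u$ in the first word and after
$\gamma(u)$ in the second. This insertion commutes with switches at triples
of $Z\setminus\{v\}$. The original pair is therefore within $4+4(|Z|-1)$
switches of one of the resulting pairs.
\end{proof}

\begin{lemma}\label{lem:switch-distance}
If two cyclic pairs on $Z$ are joined by switches, then they are joined by
$O(|Z|)$ switches.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:switch-distance}]
Let $\gamma$ be the common invariant, and assume that the pairs are distinct.
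Suppose first that $\gamma$ has no fixed point, and take a shortest sequence
of switches between the pairs. No pair on it is rigid. Two pairs within
$4|Z|$ switches of the same pair from Lemma~\ref{lem:cover} are at most
$8|Z|$ steps apart on this sequence. So the sequence has at most
$7!\,(8|Z|+1)$ members.

In general, let $Z_0$ be the set of letters moved by $\gamma$, and let $W$ be
a word listing the fixed points. If $f$ is a fixed point and
$z\notin\{f,\alpha(f)\}$, then $(f,\alpha(f),z)$ is coherent. Its switch just
moves $f$ to the position before $z$ in both words. If $Z_0$ is empty, at
most $|Z|$ such moves turn one pair into the other.

Otherwise fix $z_0\in Z_0$. For a pair $\xi$ with invariant $\gamma$, let
$\xi^\circ$ be the result of deleting the fixed points. For a letter $t$, let
$t^*$ be the first letter of $Z_0$ at or after $t$. It is the same in both
words, since fixed points have equal successors. It follows that $\xi^\circ$
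has invariant $\gamma|_{Z_0}$. At most $|Z|$ switches turn $\xi$ into
$\xi^\circ$ with $Wz_0$ substituted for $z_0$. Every switch of $\xi^\circ$
lifts to this substituted pair, using the head of $Wz_0$ in place of $z_0$.

Conversely, a switch of $\xi$ at $(x,y,z)$ changes $\xi^\circ$ by at most one
switch. If $x^*,y^*,z^*$ are distinct, it induces the switch at
$(x^*,y^*,z^*)$. If they are not, then in each word $(xP\,yQ\,zR)$ one of the
three arcs has no letter of $Z_0$, and $\xi^\circ$ is unchanged.

So if $\xi$ and $\eta$ are joined by switches, then so are $\xi^\circ$ and
$\eta^\circ$. By the first paragraph, $O(|Z|)$ switches join the latter.
Lifting them and adding at most $|Z|$ switches at each end joins $\xi$ to
$\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:class}]
Assume $n\ge2$. By Lemma~\ref{lem:rauzy}(1), each of $\rho,\rho'$ is within
$n-1$ rounds of a standard arrangement. The two cyclic pairs, which have
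$n-1$ letters, are joined by switches by Lemma~\ref{lem:fickenscher}. By
Lemma~\ref{lem:switch-distance}, $O(n)$ switches suffice. By
Lemma~\ref{lem:eight}, each costs at most eight rounds.
\end{proof}

\section{Lower bounds}\label{sec:lower}

The first family below is a variant of an example with quadratically long
solutions due to Day, Manea, and Nowotka~\cite{hardness_simple}. In the
second, the variables can reach the front only one after another.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(1) Let $a,b$ be distinct constants and put $L=N/2-2m-1$. Consider
\[
 a^Lb\;x_1b\,x_2b\cdots x_mb\;=\;x_1b\,x_2b\cdots x_mb\;a^Lb .
\]
Until $x_1$ is erased, the only other available operation extends $x_1$ and
rotates the left lead by one position. After the erasure both heads are
constants, and the path can continue only if the rotated word is $ba^L$. This
needs at least $L$ extensions. Cancelling $b$ then gives the equation of the
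same form in $x_2,\dots,x_m$. After $m$ such stages we reach $a^Lb=a^Lb$. So
the equation is satisfiable, and every accepting path has at least
$m(L+2)\ge mN/4$ steps.

(2) Put $L=N/2-m$, and let $E$ be
\[
 x_1\,a^L\,x_3x_2\,x_5x_4\cdots\;=\;a^L\,x_2x_1\,x_4x_3\,x_6x_5\cdots
\]
with all $x_j$, $j>m$, deleted. Fix $1\le k<m$. On each side, the variables
$x_j$ with $j>k$ stand at positions at least $L+k$, and to the right of all
$x_i$ with $i<k$. A shared extension permutes only symbols to the left of an
occurrence of the extended variable. Hence extensions of $x_1,\dots,x_{k-1}$
do not change the suffix of either side that starts at its first $x_j$ with
$j>k$.

In particular, the factor $x_{k+1}x_k$ survives these extensions. So for
$k=1,\dots,m-1$ in turn, a sweep of $x_k$ makes $x_{k+1}$ a head. Let $F$ be
the resulting equation. These sweeps are reversible, so $F$ lies in the SCC
of $E$.

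Any path from $E$ to $F$ preserves the size. As $E$ is regular, the path
consists of shared extensions. Let $t_k$ be the first time at which some
$x_j$ with $j\ge k$ is a head. Before that time only $x_1,\dots,x_{k-1}$ are
extended. So at time $t_k$ all $x_j$ with $j>k$ are still at positions at
least $L+k$. A step moves an occurrence at most one position to the left, and
therefore $t_{k+1}\ge t_k+L+k-1$. Hence
\[
 d(E,F)\ge t_m\ge(m-1)\Bigl(L+\frac{m-2}{2}\Bigr)\ge\frac{(m-1)(N-4)}{4}.
 \qedhere
\]
\end{proof}

\section{Extension to quadratic equations}\label{sec:extensions}

Theorem~\ref{thm:sweeps} does not assume a linear side. It therefore also
improves the general bound $O((m+r+N)N^{11})$ of~\cite{yonemoto}.

\begin{theorem}[Paths with $R$-operations]\label{thm:R}
Let $E$ be a quadratic equation of size $N$ with $m\ge1$ variables. If a path
with $r$ $R$-operations leads from $E$ to $F$, then $d(E,F)=O((r+1)mN)$.
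\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:R}]
The $R$-operations cut the path into $r+1$ $R$-free parts. Each starts at an
equation with at most $N$ symbols and $m$ variables. A part that starts
without variables has at most $N$ steps. Theorem~\ref{thm:sweeps} shortens
each other part to $O(mN)$ steps and keeps its endpoints.
\end{proof}

Yonemoto defines two further classes of quadratic equations, the
\emph{aligned-block} and the \emph{cyclic-bridge} equations, which need not
have a linear side~\cite[Section~5.2]{yonemoto}. We use only two facts
established in the proofs there. On a path from an aligned-block equation,
the prefix symbol of an $R$-operation takes part in no later $R$-operation. A
path from a cyclic-bridge equation is $R$-free until it reaches an
aligned-block equation or an equation with a linear side.

\begin{corollary}\label{cor:classes}
The Nielsen graph of an aligned-block or cyclic-bridge equation of size $N$
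with $m\ge1$ variables has diameter $O(m^2N)$.
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:classes}]
By these facts and Lemma~\ref{lem:linear}, every path from the initial
equation has at most $m$ $R$-operations. Every path in the graph is a final
part of such a path. Theorem~\ref{thm:R} applies with $r\le m$.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

The worst-case diameter of the Nielsen graph is $\Theta(N^2)$, both for
regular equations and for quadratic equations with a linear side. It has the
same order as the worst-case diameter of a single SCC. The underlying reason
is that $O(m)$ sweeps suffice for a whole path, however many components it
crosses. The same fact yields solutions of length $2^{O(m)}N$.

We have not optimized the constants, and Lemma~\ref{lem:cover} makes them
large. It would be interesting to find the leading constant of the diameter.
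For arbitrary quadratic equations, our bound depends on $r$ and does not by
itself bound the diameter. An $R$-operation adds a letter to the skeleton, so
our backward construction starts afresh at each one. We do not know whether
these restarts can also be amortized, which would give $O((m+r)N)$.

\begin{thebibliography}{99}
\small
\bibitem{boissy}
C.~Boissy. Labeled Rauzy classes and framed translation surfaces.
\emph{Annales de l'Institut Fourier} 63, 2013. arXiv:1010.5719.

\bibitem{day_manea}
J.~D. Day and F.~Manea. On the structure of solution sets to regular word
equations. In \emph{ICALP 2020}, LIPIcs 168, 124:1--124:16. Full version in
\emph{Theory of Computing Systems}.

\bibitem{hardness_simple}
J.~D. Day, F.~Manea, and D.~Nowotka. The hardness of solving simple word
equations. In \emph{MFCS 2017}, LIPIcs 83.

\bibitem{demourgues}
Q.~De Mourgues. A combinatorial approach to Rauzy-type dynamics III: the
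sliding dynamics, diameter and algorithm. arXiv:1804.09709, 2018.

\bibitem{demourgues_sportiello}
Q.~De Mourgues and A.~Sportiello. A combinatorial approach to Rauzy-type
dynamics I: permutations and the Kontsevich--Zorich--Boissy classification
theorem. arXiv:1705.01641, 2017.

\bibitem{fickenscher}
J.~Fickenscher. A combinatorial proof of the Kontsevich--Zorich--Boissy
classification of Rauzy classes. \emph{Discrete and Continuous Dynamical
Systems} 36, 2016. arXiv:1212.6742.

\bibitem{fickenscher_labeled}
J.~Fickenscher. Labeled and non-labeled extended Rauzy classes.
arXiv:1408.0529, 2014.

\bibitem{kz}
M.~Kontsevich and A.~Zorich. Connected components of the moduli spaces of
Abelian differentials with prescribed singularities. \emph{Inventiones
Mathematicae} 153, 2003.

\bibitem{lin_majumdar}
A.~W. Lin and R.~Majumdar. Quadratic word equations with length constraints,
counter systems, and Presburger arithmetic with divisibility. \emph{Logical
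Methods in Computer Science} 17(4), 2021.

\bibitem{makanin}
G.~S. Makanin. The problem of solvability of equations in a free semigroup.
\emph{Matematicheskii Sbornik} 103, 1977.

\bibitem{plandowski}
W.~Plandowski. Satisfiability of word equations with constants is in PSPACE.
\emph{Journal of the ACM} 51(3), 2004.

\bibitem{rauzy}
G.~Rauzy. \'Echanges d'intervalles et transformations induites. \emph{Acta
Arithmetica} 34, 1979.

\bibitem{veech}
W.~A. Veech. Gauss measures for transformations on the space of interval
exchange maps. \emph{Annals of Mathematics} 115, 1982.

\bibitem{yonemoto}
Y.~Yonemoto. Quadratic word equations with a linear side: polynomial Nielsen
graph diameter and NP-completeness. arXiv:2609.21785, 2026.
\end{thebibliography}
\end{document}
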